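\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SDSM}{\Delta\mathcal S_{\rm DSM}}
\newcommand{\Sideal}{\Delta\mathcal S_{\rm ideal}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Least Loss Floor of Score Matching:\\ Fisher Geometry of an Effective Batch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising score matching bounds the ideal score objective from above, and Raju and Zhang identified the gap with the integrated trace of a Fisher--Rao metric. No model can reduce this floor, but a different loss can. We determine how far it can be lowered by a loss computed from $n$ clean samples. The answer involves the floor $F_m$ defined by the Fisher--Rao metric of the posterior over a batch of $m$ samples, the original floor being $F_1$.
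For a general corruption kernel, among nonnegative losses whose expectation differs from the ideal objective by a model-independent term, the least floor is exactly $F_n$. For corruption diffusions we then admit arbitrary upper bounds on the ideal objective, including signed and biased losses. Suppose that the loss exceeds the denoising loss by at most $b\ge120\ln n$ nats in mean, and deviates from it by at most $be^k$ in absolute mean. Under likelihood weighting the least floor is then $F_m$ with $m=b\,n^2\min(k,n)$, up to a universal additive constant, for every data law in every dimension. In particular, with no restriction on fluctuations the effective batch is cubic in the number of samples. The result extends to all weightings of bounded variation.
Finally, we deduce how much of the floor can be subtracted from a reported loss without losing the upper-bound property, and we find the sample thresholds at which the floor disappears in high dimension.
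\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models \cite{Ho2020,Song2021} generate data by following the score of a noisy marginal $P_t$. The squared error against that score, the ideal objective $\Sideal$, cannot be evaluated from data. Training therefore uses the denoising score matching (DSM) objective $\SDSM$ \cite{Vincent2011}, an upper bound on $\Sideal$ that needs one clean sample at a time. The main theorem of Raju and Zhang \cite{RZ2026} computes the slack in this bound:
\begin{equation}
\SDSM=\Sideal+F_1,\qquad
F_1=\frac12\int w(t)\,\E_{x\sim P_t}\big[\tr g(x,t)\big]\,dt .
\label{eq:RZ}
\end{equation}
Here $w$ is the loss weighting and $g$ is the Fisher--Rao metric of the posterior over the clean sample. They also show that, along a corruption diffusion, $F_1$ is a weighted loss of mutual information.

Equation~\eqref{eq:RZ}, however, concerns one particular loss. Targets averaged over a batch have smaller variance \cite{STF2023,StableVM2026}, and one can also subtract an estimate of the floor \cite{Xu2025,RZ2026}. Such constructions show that $F_1$ can be beaten, but they do not say by how much. This paper asks for the least floor over \emph{all} losses that use $n$ samples and remain upper bounds on $\Sideal$.

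The answer keeps the form of Eq.~\eqref{eq:RZ}. Draw $m$ clean samples, corrupt one of them chosen at random, and let $g^{(m)}$ be the Fisher--Rao metric of the posterior over the whole batch. Set
\begin{equation}
F_m=\frac12\int w(t)\,\E_{x\sim P_t}\big[\tr g^{(m)}(x,t)\big]\,dt .
\label{eq:Fm}
\end{equation}
Our first theorem states that $F_n$ is exactly the least floor among nonnegative $n$-sample losses with a model-independent gap, and it identifies the optimal loss. It holds for a general corruption kernel. At $n=1$ it gives Eq.~\eqref{eq:RZ} together with the optimality of DSM.

Our main result removes both restrictions on the loss. Some normalization must remain, since otherwise two samples already bring the floor down to a constant. We require that the loss exceed the denoising loss by at most $b$ in mean, and deviate from it by at most $be^k$ in absolute mean, where $b\ge120\ln n$ and $k=\infty$ is allowed. For a corruption diffusion with likelihood weighting we prove
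\begin{equation}
F_{m_*}-9\;\le\;\text{least floor}\;\le\;F_{m_*}+45,
\qquad m_*=b\,n^2\min(k,n).
\label{eq:intro_main}
\end{equation}
These bounds hold for each data law separately, and one loss attains the upper bound for all data laws. The constants do not depend on the dimension or on the noise range.

At $k=1$ the effective batch $m_*$ has the quadratic scale familiar from the $2\ln n$ ceiling of McAllester and Stratos on high-confidence lower bounds for mutual information \cite{MS2020}. A training loss has to be a bound only in expectation. Equation~\eqref{eq:intro_main} shows that it can pass that ceiling, that each further factor $k$ in the effective batch costs fluctuations of size $e^k$, and that the improvement stops at $k=n$. The cubic endpoint has the same origin as the cube root in the quantum collision problem \cite{BHT1998,AS2004,Zhandry2012}, and our proofs adapt polynomial techniques from that subject.

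The rest of the paper follows these three equations. Section~\ref{sec:setting} recalls Eq.~\eqref{eq:RZ} and defines the competing losses. Section~\ref{sec:fisher} constructs the batch metric and proves the exact result. Section~\ref{sec:flow} evaluates $F_m$ in terms of information and proves Eq.~\eqref{eq:intro_main}. Section~\ref{sec:consequences} draws consequences, and Section~\ref{sec:discussion} covers earlier work and limitations.

\section{From Denoising Score Matching to General Losses}
\label{sec:setting}

We first fix the corruption and the two standard objectives, and then describe the losses that may replace DSM.

\subsection{The denoising objective and its floor}

Time increases in the corruption direction over $[t_0,t_1]$, and the weighting $w\ge0$ is integrable. The kernel $q_t(x\mid y)$ is a positive probability density in $x\in\R^d$, jointly measurable and continuously differentiable in $x$. A data law $P$ has noisy marginals $P_t(x)=\int q_t(x\mid y)P(dy)$ and score $s_P(x,t)=\nabla\ln P_t(x)$. For a model, meaning a measurable vector field $s(x,t)$, put
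\begin{align*}
\ell_1(s;y)&=\frac12\int w(t)\,\E_{x\sim q_t(\cdot\mid y)}\|s(x,t)-\nabla\ln q_t(x\mid y)\|^2\,dt,
\qquad \SDSM(s;P)=\E_{y\sim P}\,\ell_1(s;y),\\
\Sideal(s;P)&=\frac12\int w(t)\,\E_{x\sim P_t}\|s(x,t)-s_P(x,t)\|^2\,dt .
\end{align*}

Data laws range over a class $\cP$ that contains all finitely supported laws. Each $P\in\cP$ is assumed to satisfy $\SDSM(0;P)<\infty$ and the regularity condition of \cite{RZ2026}: for each $t$, locally uniformly in $x$, the gradient $\nabla q_t(x\mid y)$ is dominated by a $P$-integrable function of $y$. We call $(s,P)$ a \emph{finite pair} if $P\in\cP$ and $\SDSM(s;P)<\infty$.

Differentiation under the integral gives $\E[\nabla\ln q_t(x\mid y)\mid x]=s_P(x,t)$. The posterior of $y$ has density $q_t(x\mid y)/P_t(x)$ with respect to $P$, so its Fisher--Rao metric in the parameter $x$ is
\[
g(x,t)=\operatorname{Cov}\big[\nabla\ln q_t(x\mid y)\mid x\big].
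\]
Splitting the mean square into its conditional mean and variance yields Eq.~\eqref{eq:RZ} for every finite pair. This argument of \cite{RZ2026} allows $y$ to lie in any measurable space.

\subsection{Losses computed from $n$ samples}

An \emph{$n$-sample loss} assigns to each model a measurable function $\ell(s;\vy)$ of a batch $\vy=(y_1,\dots,y_n)$, integrable under $Q^n$ whenever $(s,Q)$ is a finite pair. Auxiliary randomness is averaged out. The loss may use the kernel and the model in any way, for example through derivatives or through many evaluations. Its objective is $L(s;Q)=\E_{Q^n}\ell(s;\vy)$, its \emph{gap} is $L(s;Q)-\Sideal(s;Q)$, and its \emph{floor} at $P$ is the gap at the true score, $L(s_P;P)$.

The loss is \emph{valid} if its gap is nonnegative for every finite pair. It is \emph{exact} if its gap depends on $Q$ alone. Suppose, for instance, that a randomized rule turns the batch into a point $x\sim Q_t$ and a square-integrable target $\xi$ with $\E[\xi\mid x]=s_Q(x,t)$, whatever $Q$ is. Regression onto $\xi$ is then a nonnegative exact loss.

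It is convenient to describe a loss by its \emph{correction} to DSM and by the mean of that correction, the \emph{gain}:
\[
h(s;\vy)=\frac1n\sum_{i=1}^n\ell_1(s;y_i)-\ell(s;\vy),\qquad G(Q)=\E_{Q^n}h(s;\vy).
\]
We suppress the dependence of $G$ on $s$. By Eq.~\eqref{eq:RZ},
\begin{equation}
L(s;Q)-\Sideal(s;Q)=F_1(Q)-G(Q),
\label{eq:gap}
\end{equation}
so validity means $G\le F_1$. When $n=1$, validity at the point masses forces $h\le0$. Thus no valid one-sample loss improves on DSM.

\section{The Fisher Geometry of the Batch Loss}
\label{sec:fisher}

This section settles the nonnegative exact losses in two steps: (i) a batch is treated as a single clean endpoint, which gives a loss with floor $F_n$, and (ii) every competitor is shown to be that loss plus a nonnegative term.

\subsection{The batch endpoint family}

Write $\hat P_m=\frac1m\sum_{i\le m}\delta_{y_i}$ for the empirical law of a batch, and define
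\[
q^{(m)}_t(x\mid\vy)=\frac1m\sum_{i=1}^m q_t(x\mid y_i),\qquad
\ell_m(s;\vy)=\Sideal(s;\hat P_m).
\]
If $\vy\sim P^m$, the kernel $q_t^{(m)}$ has marginal $P_t$, and the posterior over batches has density $q_t^{(m)}(x\mid\vy)/P_t(x)$ with respect to $P^m$. Its Fisher--Rao metric is the tensor $g^{(m)}$ in Eq.~\eqref{eq:Fm}. The loss $\ell_m$ regresses onto $\nabla\ln q_t^{(m)}$, which is the stable target of \cite{STF2023,StableVM2026}.

\begin{lemma}[Batch decomposition]\label{lem:batch}
For every finite pair $(s,P)$ and every $m\ge1$,
\begin{equation}
\E_{P^m}\ell_m(s;\vy)=\Sideal(s;P)+F_m(P),\qquad
\E_{P^m}F_1(\hat P_m)=F_1(P)-F_m(P).
\label{eq:batch}
\end{equation}
\end{lemma}

\begin{proof}
The kernel $q^{(m)}$ and the law $P^m$ inherit the domination condition, and their denoising loss is $\ell_m$. Equation~\eqref{eq:RZ} for the law $\hat P_m$ reads $\frac1m\sum_i\ell_1(s;y_i)=\ell_m(s;\vy)+F_1(\hat P_m)$, so $\ell_m$ is integrable. Equation~\eqref{eq:RZ} for $q^{(m)}$ and $P^m$ gives the first identity. Taking expectations in the equation for $\hat P_m$ then gives the second.
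\end{proof}

\subsection{The least floor of a nonnegative loss}

Let $\bar\ell$ denote the average of $\ell$ over all orderings of the batch. It has the same objective as $\ell$.

\begin{theorem}[The least floor is a batch Fisher information]\label{thm:exact}
Let $\ell$ be a nonnegative exact $n$-sample loss. There is a function $\chi(\vy)\ge0$, independent of the model, such that $\bar\ell(s;\vy)=\ell_n(s;\vy)+\chi(\vy)$ whenever all $\ell_1(s;y_i)$ are finite. Hence, for every finite pair,
\[
L(s;P)-\Sideal(s;P)\;\ge\;\frac12\int w(t)\,\E_{x\sim P_t}\big[\tr g^{(n)}(x,t)\big]\,dt ,
\]
with equality if and only if $\chi=0$ almost surely under $P^n$. Up to symmetrization, $\ell_n$ is the only such loss that attains equality for all data laws.
\end{theorem}

\begin{proof}
Set $\chi=\bar\ell(0;\cdot)-\ell_n(0;\cdot)$. Fix $s$ and a batch $\vy$ with all $\ell_1(s;y_i)$ finite, and let $z_1,\dots,z_j$ be its distinct entries. The function $f=\bar\ell(s;\cdot)-\ell_n(s;\cdot)-\chi$ is finite and symmetric on $\{z_1,\dots,z_j\}^n$. Both $\ell$ and $\ell_n$ are exact, so $\E_{Q^n}f=0$ for every law $Q=\sum_i p_i\delta_{z_i}$.

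This expectation is a homogeneous polynomial in $(p_1,\dots,p_j)$. It vanishes on the simplex and hence identically. By symmetry its coefficients are positive multiples of the values of $f$, so $f(\vy)=0$.

Nonnegativity now gives $\chi(\vy)\ge-\ell_n(s;\vy)$ for every smooth compactly supported $s$. Such fields are dense in $L^2$ of the finite measure $w(t)q_t^{(n)}(x\mid\vy)\,dx\,dt$, and this space contains $\nabla\ln q_t^{(n)}$. The infimum of $\ell_n(s;\vy)$ over them is therefore zero, and $\chi\ge0$. Lemma~\ref{lem:batch} gives the remaining statements.
\end{proof}

No control variate or reweighting that is unbiased for all data laws can therefore give a target with smaller weighted variance than the stable target.

\section{The Least Floor as Truncated Information Flow}
\label{sec:flow}

Theorem~\ref{thm:exact} does not cover a loss from which an estimated floor has been subtracted, since such a loss can be negative on some batches. It also excludes gaps that vary with the model. We now admit both possibilities. We evaluate $F_m$, state the main theorem, and prove its two halves. The supporting lemmas are proved in Appendices~\ref{app:info}--\ref{app:poly}.

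\subsection{The batch floor and the information density}

For $y\sim Q$ and $x\sim q_t(\cdot\mid y)$, define the information density, its mean, and its truncated mean by
\[
\imath_t=\ln\frac{q_t(x\mid y)}{Q_t(x)},\qquad I_t(Q)=\E\,\imath_t,\qquad I_t^m(Q)=\E\min(\imath_t,\ln m).
\]
From here on, except in Proposition~\ref{prop:resample}, we assume the de Bruijn identity that underlies the information-flow theorem of \cite{RZ2026}. That is, for every $Q\in\cP$ the function $t\mapsto I_t(Q)$ is finite and absolutely continuous, and
\begin{equation}
\frac{d}{dt}I_t(Q)=-\frac{D(t)}2\,\E_{Q_t}[\tr g],
\label{eq:debruijn}
\end{equation}
where $D>0$ is the diffusion coefficient. The standard example is $q_t=\mathcal N(\alpha_ty,\sigma_t^2\mathbf I)$ with positive $C^1$ coefficients, where $\lambda_t=\alpha_t^2/\sigma_t^2$ has negative derivative and $\cP$ consists of the laws with finite second moment. There Eq.~\eqref{eq:debruijn} holds with $D=-\dot\lambda_t\sigma_t^4/\alpha_t^2$, by the relation $dI/d\lambda=\frac12\mathrm{MMSE}$ of \cite{GSV2005}.

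We also assume that $w/D$ has bounded variation and is not almost everywhere zero. Extend it by zero outside $[t_0,t_1]$, and let $\mu=\mu_+-\mu_-$ be the Jordan decomposition of its distributional derivative. The two parts have the same mass, which we call $V$. For the likelihood weighting $w=D$ we have $\mu=\delta_{t_0}-\delta_{t_1}$ and $V=1$. Integration by parts in Eq.~\eqref{eq:debruijn} gives $F_1(Q)=\int I_t(Q)\,\mu(dt)$. The \emph{truncated flow} is
\begin{equation}
\Phi_m(Q)=\int\E(\imath_t-\ln m)_+\,\mu(dt)=F_1(Q)-\int I^m_t(Q)\,\mu(dt).
\label{eq:Phi}
\end{equation}

\begin{lemma}[Information form of the batch floor]\label{lem:trunc}
For every law in $\cP$ and all integers $1\le m\le m'$,
\[
F_1-F_m\le V\ln m,\qquad |F_m-\Phi_m|\le1.1\,V,\qquad |\Phi_m-\Phi_{m'}|\le V\ln(m'/m).
\]
\end{lemma}

A batch of size $m$ thus removes the first $\ln m$ nats of the information density and leaves the rest.

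\subsection{The effective batch size}

For an integer $b\ge1$ and $k\in\{1,2,\dots,\infty\}$, let $\cL(n,b,k)$ be the class of valid $n$-sample losses such that, for every finite pair,
\begin{equation}
L(s;Q)\le\SDSM(s;Q)+bV,\qquad \E_{Q^n}|h(s;\vy)|\le bVe^k .
\label{eq:class}
\end{equation}
The first condition caps the amount by which the new objective can be worse than DSM. The second limits the fluctuations of the correction and is void when $k=\infty$.

\begin{theorem}[The least floor of a valid loss]\label{thm:main}
Let $n\ge2$ and $b\ge120\ln n$, and put
\[
\kappa=\min(k,n),\qquad m_*=b\,n^2\kappa .
\]
\begin{enumerate}
\item[(a)] Every loss in $\cL(n,b,k)$ satisfies, for every finite pair $(s,P)$,
\[
L(s;P)\;\ge\;\Sideal(s;P)+F_{m_*}(P)-9V .
\]
\item[(b)] There is a loss in $\cL(n,b,k)$, with $|h|\le bVe^{\kappa}$ on every batch, such that
\[
L(s_P;P)\;\le\;F_{m_*}(P)+45V\qquad\text{for all }P\in\cP .
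\]
\end{enumerate}
\end{theorem}

Part~(a) assumes only a first absolute moment, while part~(b) delivers a uniform bound. The theorem therefore remains true if $\E|h|$ in Eq.~\eqref{eq:class} is replaced by any $L^p$ norm, $1\le p\le\infty$. Part~(b) also shows that the cap is needed. Since $\Phi_m\to0$ by dominated convergence, letting $b\to\infty$ makes the floor at most $47V$ already for $n=2$.

\subsection{Resampling and the lower bound}

A loss that is valid for all data laws must be valid for $\hat P_m$, whose floor is at most $V\ln m$. The next proposition says how large $m$ must be before the gain can no longer distinguish $\hat P_m$ from $P$. It holds for every kernel of Sec.~\ref{sec:setting}.

\begin{proposition}[Stability under resampling]\label{prop:resample}
Let $B>0$. Suppose that a valid $n$-sample loss satisfies $G(Q)\ge-B$ and $\E_{Q^n}|h|\le Be^k$ for all finite pairs. Fix a finite pair $(s,P)$, and put $\bar G_m=\E_{P^m}G(\hat P_m)$ and $H=B+\sup_m(\bar G_m)_+$. Then, for all $m\ge1$,
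\[
-B\le\bar G_m\le F_1(P)-F_m(P),\qquad
|G(P)-\bar G_m|\le\frac{100\,n^2\min(k,n)}{m}\,H .
\]
In particular $H\le B+F_1(P)<\infty$.
\end{proposition}

The bound $H\le B+F_1(P)$ grows with the dimension. The proof of part~(a) first removes this dependence.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply the proposition with $B=bV$, and let $m_1=400n^2\kappa$. For $m\le m_1$, Lemma~\ref{lem:trunc} gives $\bar G_m\le V\ln m_1$. For $m\ge m_1$,
\[
\bar G_m\le G(P)+H/4\le\bar G_{m_1}+H/2\le V\ln m_1+H/2 .
\]
Thus $H\le bV+V\ln m_1+H/2$. Since $\ln m_1\le\ln(400n^3)\le12\ln n\le b/10$, we obtain $H\le2.2\,bV$. The proposition at $m=220m_*$ now gives
\begin{equation}
G(P)\le\bar G_{220m_*}+V\le F_1(P)-F_{220m_*}(P)+V .
\label{eq:gain}
\end{equation}
By Lemma~\ref{lem:trunc}, $F_{220m_*}\ge F_{m_*}-(2.2+\ln220)V\ge F_{m_*}-8V$. Equation~\eqref{eq:gap} completes the proof.
\end{proof}

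\subsection{A loss that attains the bound}

For part~(b) we need a gain that never exceeds $F_1(Q)$ and is close to $\int I_t^M(P)\,\mu(dt)$ at $Q=P$, with $M$ of order $m_*$. Because $\mu$ is signed, $I_t^M$ must be bounded from both sides.

Fix jointly measurable positive reference densities $\pi_t$ and integers $r\ge1$ and $M\ge2r$. Let $(x_i,y_i)$, $i\le r$, be independent with $y_i\sim Q$ and $x_i\sim q_t(\cdot\mid y_i)$. Suppressing $t$ where possible, define
\begin{gather*}
c(x,y)=\min\Big\{1,\ \frac1M\max\Big(1,\frac{q_t(x\mid y)}{\pi_t(x)}\Big)\Big\},\qquad
A_t(Q)=\E\ln\big(Mc(x_1,y_1)\big)\in[0,\ln M],\\
S(y)=\sum_{i=1}^r c(x_i,y),\qquad v(y)=\frac{S(y)}{1+S(y)},\qquad u=\int v\,dQ\in[0,1].
\end{gather*}

\begin{lemma}[Two-sided bound on truncated information]\label{lem:sandwich}
For every $Q\in\cP$ and every reference density,
\[
A_t(Q)-\E\ln\big(1+S(y_1)\big)-\E\ln\Big(1+\frac{Mu}{r}\Big)-\frac1e
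\;\le\; I^M_t(Q)\;\le\;A_t(Q)+\frac1e .
\]
If $\pi_t=Q_t$, then also $I_t^M(Q)\le A_t(Q)\le I_t^M(Q)+1/e$, $\E S(y_1)\le2$, and $u\le2r/M$.
\end{lemma}

All terms in these bounds are expectations over $r$ samples, except the logarithm containing $u$. Given $x_1,\dots,x_r$, the number $u$ is the mean of a $[0,1]$-valued function of a fresh sample. We can therefore replace the logarithm by a polynomial majorant and estimate that without bias.

\begin{lemma}[A steep polynomial with a bounded estimator]\label{lem:poly}
For integers $\nu,\tau\ge1$ and $R=\nu^2\tau$, there is a polynomial $\psi$ with
\[
\tfrac1{16}\min(1,Ru)\le\psi(u)\le\min(1,Ru),\qquad 0\le u\le1 .
\]
There is also a function $\hat\psi$ on $[0,1]^{\nu\tau}$, with $|\hat\psi|\le2\cdot4^{\nu-1}$, whose expectation is $\psi(u)$ whenever its arguments are independent with mean $u$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
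\emph{Parameters.} Take
\[
r=\lfloor n/2\rfloor,\quad \nu=\lceil\kappa/3\rceil,\quad\tau=\lfloor r/\nu\rfloor,\quad
R=\nu^2\tau,\quad\beta=\lfloor b/20\rfloor,\quad M=\beta rR .
\]
Since $r\ge n/3$ is an integer, $\nu\le r$ and $r/2\le\nu\tau\le r$. Hence $n^2\kappa/54\le rR\le\min(r^3,n^2\kappa)$. Also $\beta\ge b/40$ and $\beta\ge6\ln n-1\ge6\ln r+3$. It follows that
\begin{equation}
M\ge2r,\qquad \frac{m_*}{2160}\le M\le m_*,\qquad
\ln(1+M)\le3\ln r+\ln(1+\beta)\le\beta .
\label{eq:params}
\end{equation}
Moreover $2\cdot4^{\nu-1}\le e^\kappa$, because $\nu-1\le(\kappa-1)/3$. For $u\in[0,1]$ we have the majorization
\begin{equation}
\ln(1+Mu/r)\le\min(\beta,\beta Ru)\le16\beta\,\psi(u).
\label{eq:majorant}
\end{equation}

\emph{The loss.} The reference is read from the model. If $s=s_{P'}$ for some $P'\in\cP$, take $\pi_t=P'_t$. This is unambiguous, since a positive differentiable probability density on $\R^d$ is determined by its logarithmic gradient. For any other model take $\pi_t$ to be standard Gaussian. Let $\E_x$ average over independent $x_i\sim q_t(\cdot\mid y_i)$, $i\le r$, and define the loss through the correction
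\begin{align*}
h(s;\vy)={}&\int\E_x\ln\big(Mc(x_1,y_1)\big)\,\mu(dt)-2V\\
&-\int\E_x\Big[\ln\big(1+S(y_1)\big)+16\beta\,\hat\psi\big(v(y_{r+1}),\dots,v(y_{r+\nu\tau})\big)\Big]\mu_+(dt).
\end{align*}
It uses $r+\nu\tau\le n$ samples, and $|h|\le(2\beta+2+16\beta e^\kappa)V\le bVe^\kappa$. Its gain is
\begin{gather*}
G(Q)=\int\big(A_t(Q)-\Pi_t(Q)\big)\,\mu_+(dt)-\int A_t(Q)\,\mu_-(dt)-2V,\\
\Pi_t(Q)=\E\ln\big(1+S(y_1)\big)+16\beta\,\E\psi(u).
\end{gather*}
Since $0\le A_t\le\beta$ and $0\le\Pi_t\le17\beta$, we have $|G(Q)|\le19\beta V\le bV$. Both conditions in Eq.~\eqref{eq:class} hold.

\emph{Validity.} Lemma~\ref{lem:sandwich} and Eq.~\eqref{eq:majorant} give $A_t-\Pi_t\le I_t^M+1/e$ and $A_t\ge I^M_t-1/e$, for every $Q$ and every reference. By Eq.~\eqref{eq:Phi} and Lemma~\ref{lem:trunc},
\[
G(Q)\le F_1(Q)-\Phi_M(Q)+(2/e-2)V\le F_1(Q)-F_M(Q)\le F_1(Q).
\]

\emph{The floor.} Let $s=s_P$ and $Q=P$, so that $\pi_t=P_t$. The second part of Lemma~\ref{lem:sandwich} gives
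\[
\Pi_t(P)\le\ln3+16\beta R\cdot\frac{2r}{M}\le33.1,\qquad
\int A_t(P)\,\mu(dt)\ge\int I^M_t(P)\,\mu(dt)-\frac Ve .
\]
Therefore $L(s_P;P)=F_1(P)-G(P)\le\Phi_M(P)+35.5V$. By Eq.~\eqref{eq:params} and Lemma~\ref{lem:trunc}, $\Phi_M\le F_{m_*}+(\ln2160+1.1)V\le F_{m_*}+8.8V$, which proves the claim.
\end{proof}

If the reference is frozen at the marginals of one law $P$, the same loss becomes exact. It stays valid for all data laws and keeps its floor at $P$. The difference between Theorems~\ref{thm:exact} and~\ref{thm:main} is thus already produced by allowing negative values.

\section{Consequences for Training and Evaluation}
\label{sec:consequences}

Theorem~\ref{thm:exact} limits variance reduction in the regression target, while Theorem~\ref{thm:main} also limits corrections applied when a loss is reported.

\subsection{How much of the floor can be subtracted}

Floor subtraction has been recommended for diagnosing and comparing models \cite{Xu2025,RZ2026}. Under the hypotheses of Theorem~\ref{thm:main}, Eq.~\eqref{eq:gain} and Lemma~\ref{lem:trunc} show that every loss in $\cL(n,b,k)$ has
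\begin{equation}
G(P)\le V(\ln m_*+7)\le V(3\ln n+\ln b+7).
\label{eq:ceiling}
\end{equation}
With likelihood weighting, $n=10^9$ and $b=2500$, at most $77$ nats can be removed. By comparison, standard Gaussian data in dimension $3072$, over signal-to-noise ratios from $1$ to $10^4$, have $F_1=1536\ln(10001/2)>13000$ nats. A correction that respects the cap and removes most of this floor must make the objective fall below $\Sideal$ for some data law. Since Eq.~\eqref{eq:ceiling} does not involve the noise range, the high-SNR divergence of the floor discussed in \cite{RZ2026} is shared by the whole class.

\subsection{Thresholds in high dimension}

Take Gaussian corruption with likelihood weighting, and data with $d$ independent coordinates drawn from a fixed law of finite variance. Let $i_0\ge i_1$ be the mutual informations of one coordinate at times $t_0$ and $t_1$. By the law of large numbers, $\imath_{t_j}/d\to i_j$ in $L^1$. Lemma~\ref{lem:trunc} then gives
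\[
\frac{F_m}{d}\longrightarrow(i_0-a)_+-(i_1-a)_+\qquad\text{whenever }\frac{\ln m}{d}\to a .
\]
Suppose that $(\ln n)/d\to\varrho>0$, that $b\ge120\ln n$ with $\ln b=o(d)$, and that $(\ln\kappa)/d\to\varsigma\in[0,\varrho]$. The least floor per coordinate is the limit above, with $a=\varrho$ for nonnegative exact losses and $a=2\varrho+\varsigma$ for $\cL(n,b,k)$. When $i_0>i_1$, it vanishes in the first case exactly when $\varrho\ge i_0$, and for $k=\infty$ exactly when $\varrho\ge i_0/3$.

\subsection{Objectives that are almost never looser than DSM}

The cubic law does not depend on a logarithmic cap. It persists when the objective may exceed DSM by only $V$, which is one nat under likelihood weighting.

\begin{corollary}[Unit cap]\label{cor:unit}
There is a universal constant $C$ such that, for $n\ge3$, both parts of Theorem~\ref{thm:main} hold for $\cL(n,1,\infty)$ with $m_*=n^3$ and error $CV\ln\ln n$, omitting the uniform bound on $h$.
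\end{corollary}

The proof is in Appendix~\ref{app:poly}. The lower bound covers, in particular, every $n$-sample objective lying between $\Sideal$ and $\SDSM$.

\section{Discussion}
\label{sec:discussion}

Both theorems rest on the fact that an $n$-sample objective is a polynomial of degree $n$ in the data law. Nonnegativity of the loss constrains the coefficients of this polynomial and leads to $F_n$. Validity and the cap constrain only its values, and lead to $F_{bn^3}$. The bound on fluctuations restores partial control of the coefficients.

\subsection{Scope and relation to prior work}

Equation~\eqref{eq:RZ} and the information form of $F_1$ are taken from Raju and Zhang \cite{RZ2026}. The batch target is due to Xu, Tong and Jaakkola \cite{STF2023}. Yang et al.\ \cite{StableVM2026} prove its unbiasedness under the mixture kernel, a strict reduction in variance, and a large-$n$ expansion. The quantity $F_n$ is also the expected loss gap between the true and empirical scores, which Ye et al.\ \cite{Ye2025} bound from below for separated mixtures. Theorem~\ref{thm:exact} adds optimality and uniqueness, using the classical argument of Halmos for symmetric unbiased estimators \cite{Halmos1946}.

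Lemma~\ref{lem:trunc} is an estimate of a kind familiar from soft covering \cite{Hayashi2006} and contrastive bounds \cite{Oord2018,Poole2019}, and we claim no novelty for it. McAllester and Stratos \cite{MS2020} obtain their $2\ln n$ ceiling by comparing the data with a law of small support. Song and Ermon \cite{SE2020} reach the quadratic scale by pooling the normalizers of many positive pairs, an idea also present in Lemma~\ref{lem:sandwich}. The content of Theorem~\ref{thm:main} lies mainly beyond that scale, in the factor $\min(k,n)$ and its matching bounds for each data law.

Resampling from $m$ points and interpolating in $1/m$ is the small-range method of Zhandry \cite{Zhandry2012}, which is related to the collision lower bound of Aaronson and Shi \cite{AS2004}. Lemma~\ref{lem:interp} is a variant of his interpolation estimate, reproved here in the form we need. Drawing a pool of points and amplifying its mass parallels the quantum algorithms of \cite{BHT1998,BHH2011}. Trading degree against coefficient size by composition is known from the study of threshold polynomials \cite{STT2012}, and unbiased estimation of polynomial approximants is standard in entropy estimation \cite{JVHW2015,WY2016}. To our knowledge, the least floor over general losses has not been determined before.

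\subsection{Masked diffusion}

For masked diffusion on a finite alphabet, the floor is the entropy of the data \cite{RZ2026}. The derivation of Eq.~\eqref{eq:ceiling} uses the floor only through $0\le F_1(\hat P_m)\le V\ln m$ and $\E F_1(\hat P_m)\le F_1(P)<\infty$. Entropy has both properties with $V=1$. The ceiling in Eq.~\eqref{eq:ceiling} therefore applies to the masked objective as well.

\subsection{Limitations}

Theorem~\ref{thm:main} has an additive error, so it does not give the relative size of floors that are already of order $V$. We have not optimized its constants. The loss in part~(b) establishes what is possible and is not a training method: it needs the model's densities, and reaching the cubic scale costs exponentially large fluctuations. For objectives that never exceed DSM at all, we prove the lower bound but no matching construction. Finally, validity is required for all finitely supported laws. Methods that use further knowledge of the data, such as its clean score \cite{TSM2024}, fall outside these classes.

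\subsection{Concluding remarks}

The Fisher--Rao form of the loss floor survives optimization over the loss. What changes is the size of the batch whose posterior defines the metric. That size is $n$ for nonnegative exact losses and, up to an additive constant in the floor, $b\,n^2\min(k,n)$ for general upper bounds.

\begin{thebibliography}{99}
\bibitem{Ho2020} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{Song2021} Y.~Song, J.~Sohl-Dickstein, D.~Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{Vincent2011} P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23, 2011.
\bibitem{RZ2026} A.~Raju and K.~Zhang. The loss floor of denoising score matching: Fisher geometry from Schr\"odinger bridges. arXiv:2608.23916, 2026.
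\bibitem{STF2023} Y.~Xu, S.~Tong, and T.~Jaakkola. Stable target field for reduced variance score estimation in diffusion models. \emph{ICLR}, 2023. arXiv:2302.00670.
\bibitem{StableVM2026} D.~Yang, Y.~Zhang, X.~Yu, L.~Hou, X.~Tao, P.~Wan, X.~Qi, and R.~Liao. Stable velocity: A variance perspective on flow matching. \emph{ICML}, 2026. arXiv:2602.05435.
\bibitem{Xu2025} Y.~Xu, S.~Luo, L.~Wang, D.~He, and C.~Liu. Diagnosing and improving diffusion models by estimating the optimal loss value. arXiv:2506.13763, 2025.
\bibitem{MS2020} D.~McAllester and K.~Stratos. Formal limitations on the measurement of mutual information. \emph{AISTATS}, 2020. arXiv:1811.04251.
\bibitem{BHT1998} G.~Brassard, P.~H\o yer, and A.~Tapp. Quantum cryptanalysis of hash and claw-free functions. \emph{LATIN}, 1998.
\bibitem{AS2004} S.~Aaronson and Y.~Shi. Quantum lower bounds for the collision and the element distinctness problems. \emph{J.~ACM}, 51, 2004.
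\bibitem{Zhandry2012} M.~Zhandry. How to construct quantum random functions. \emph{FOCS}, 2012.
\bibitem{GSV2005} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans.\ Inf.\ Theory}, 51, 2005.
\bibitem{Ye2025} Z.~Ye, Q.~Zhu, M.~Tao, and M.~Chen. Provable separations between memorization and generalization in diffusion models. arXiv:2511.03202, 2025.
\bibitem{Halmos1946} P.~R.~Halmos. The theory of unbiased estimation. \emph{Ann.\ Math.\ Statist.}, 17, 1946.
\bibitem{Hayashi2006} M.~Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans.\ Inf.\ Theory}, 52, 2006.
\bibitem{Oord2018} A.~van den Oord, Y.~Li, and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem{Poole2019} B.~Poole, S.~Ozair, A.~van den Oord, A.~Alemi, and G.~Tucker. On variational bounds of mutual information. \emph{ICML}, 2019.
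\bibitem{SE2020} J.~Song and S.~Ermon. Multi-label contrastive predictive coding. \emph{NeurIPS}, 2020. arXiv:2007.09852.
\bibitem{BHH2011} S.~Bravyi, A.~Harrow, and A.~Hassidim. Quantum algorithms for testing properties of distributions. \emph{IEEE Trans.\ Inf.\ Theory}, 57, 2011.
\bibitem{STT2012} R.~Servedio, L.-Y.~Tan, and J.~Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. \emph{COLT}, 2012.
\bibitem{JVHW2015} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans.\ Inf.\ Theory}, 61, 2015.
\bibitem{WY2016} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans.\ Inf.\ Theory}, 62, 2016.
\bibitem{TSM2024} V.~De Bortoli, M.~Hutchinson, P.~Wirnsberger, and A.~Doucet. Target score matching. arXiv:2402.08667, 2024.
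\end{thebibliography}

\appendix

\section{Proofs of the Information Estimates}
\label{app:info}

Both lemmas use one inequality. Fix $t$ and $Q$, draw $y_1\sim Q$ and $x_1\sim q_t(\cdot\mid y_1)$, and put $W=q_t(x_1\mid y_1)/Q_t(x_1)$. Reweighting by $1/W$ makes $x_1$ and $y_1$ independent, with the same marginals. If a random variable $\rho$ satisfies $0<\rho\le m$ and $\E[\rho/W]\le1$, then
\begin{equation}
\E\ln\rho\le I^m_t(Q)+1/e .
\label{eq:basic}
\end{equation}
Indeed, $\ln\rho\le\min(\ln W,\ln m)+\ln_+(\rho/W)$, and $\ln_+z:=\max(\ln z,0)\le z/e$.

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
If $f$ takes values in an interval of length $\delta$, then $|\int f\,d\mu|\le V\delta$, since $\mu_+$ and $\mu_-$ both have mass $V$. This gives the third claim, because $(\imath_t-\ln m)_+-(\imath_t-\ln m')_+$ lies in $[0,\ln(m'/m)]$.

Let $\hat Q_m$ be the empirical law of $m$ samples from $Q$, and put $N_t=\E I_t(\hat Q_m)\in[0,\ln m]$. By Eq.~\eqref{eq:batch} and Fubini's theorem, $F_1-F_m=\int N_t\,\mu(dt)$. This gives the first claim.

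For the second, draw $y_2,\dots,y_m\sim Q$ independently of everything else, and put $W_j=q_t(x_1\mid y_j)/Q_t(x_1)$, so that $W_1=W$. By symmetry $N_t=\E\ln\rho$ with $\rho=mW_1/\sum_jW_j\le m$. Let $\E_0$ be the expectation under which $x_1$ is independent of all the $y_j$. Then $\E[\rho/W]=\E_0\rho=1$ by exchangeability, so Eq.~\eqref{eq:basic} gives $N_t\le I_t^m+1/e$.

Conversely, $\E[W_j\mid x_1,y_1]=1$ for $j\ge2$. Jensen's inequality gives
\[
N_t\ge\E\ln\frac{mW}{W+m-1}\ge\E\ln\frac{\min(W,m)}2=I_t^m-\ln2 .
\]
Hence $|F_m-\Phi_m|=|\int(N_t-I^m_t)\,\mu(dt)|\le(\ln2+1/e)V\le1.1V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Writing $W=(q_t/\pi_t)(\pi_t/Q_t)$ shows that
\[
\min(\ln W,\ln M)\le\ln\big(Mc(x_1,y_1)\big)+\ln_+\frac{\pi_t(x_1)}{Q_t(x_1)} .
\]
The last term has mean at most $1/e$, which proves the upper bound.

For the lower bound, put
\[
z_i=\int\frac{c(x_i,y)}{1+S(y)}\,Q(dy),\qquad
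\rho=\frac{Mc(x_1,y_1)}{(1+S(y_1))(1+Mz_1)}\le M .
\]
Then $\sum_iz_i=u$. Reweighting by $1/W$ makes $y_1$ independent of $(x_1,\dots,x_r)$, so $\E[\rho/W]=\E[Mz_1/(1+Mz_1)]\le1$. Equation~\eqref{eq:basic} gives
\[
A_t(Q)-\E\ln\big(1+S(y_1)\big)-\E\ln(1+Mz_1)\le I_t^M(Q)+1/e .
\]
By exchangeability and concavity, $\E\ln(1+Mz_1)=\E\frac1r\sum_i\ln(1+Mz_i)\le\E\ln(1+Mu/r)$.

Now let $\pi_t=Q_t$. Then $A_t-I_t^M=\E\ln_+(1/W)\in[0,1/e]$, since $\E[1/W]=1$. Moreover $c\le(1+q_t/Q_t)/M$, so
\[
\int c(x,y)\,Q(dy)\le\frac2M\quad\text{for all }x,\qquad
\int c(x,y)\,Q_t(x)\,dx\le\frac2M\quad\text{for all }y .
\]
The first inequality gives $u\le\int S\,dQ\le2r/M$. The second gives $\E S(y_1)\le1+2(r-1)/M\le2$.
\end{proof}

\section{Proof of the Resampling Estimate}
\label{app:resample}

We first bound a polynomial in terms of its values at reciprocals of integers. We then show that $\bar G_m$ is such a polynomial, and that the moment condition reduces its effective degree to $k$.

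\subsection{Interpolation at reciprocals of integers}

\begin{lemma}\label{lem:interp}
Let $p$ be a real polynomial of degree at most $\nu$, where $\nu\ge1$, and let $K\ge2\nu^3$. If $|p(1/m)-p(0)|\le H$ for all integers $m\ge K/\nu^2$, then $|p(1/m)-p(0)|\le4KH/m$ for all such $m$.
\end{lemma}

\begin{proof}
Define integers $m_\nu=\lceil K/\nu^2\rceil$ and $m_j=m_{j+1}+\lceil K/j^2-K/(j+1)^2\rceil$ for $j=\nu-1,\dots,1$. They satisfy
\[
K/j^2\le m_j\le K/j^2+\nu,\qquad |m_i-m_j|\ge K|i^{-2}-j^{-2}| .
\]
In particular $m_j^\nu\le(K/j^2)^\nu e^{\nu^2j^2/K}\le(K/j^2)^\nu e^{j^2/(2\nu)}$. Since $m_1\le2K$, the claim is immediate for $m\le m_1$.

Let $m>m_1$. The polynomial $f(z)=(p(z)-p(0))/z$ has degree less than $\nu$, and $|f(1/m_j)|\le Hm_j$. Lagrange interpolation at the points $1/m_j$, with $|1/m-1/m_i|\le1/m_i$, gives
\[
|f(1/m)|\le H\sum_{j=1}^\nu m_j\prod_{i\ne j}\frac{m_j}{|m_i-m_j|}
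\le H\sum_{j=1}^\nu\frac K{j^2}\,e^{j^2/(2\nu)}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}.
\]
The last product equals
\[
\frac{2(\nu!)^2}{(\nu-j)!\,(\nu+j)!}=2\prod_{i=1}^j\Big(1-\frac j{\nu+i}\Big)\le2e^{-j^2/(2\nu)} .
\]
Therefore $|f(1/m)|\le2KH\sum_jj^{-2}\le4KH$.
\end{proof}

\subsection{The resampled gain}

\begin{proof}[Proof of Proposition~\ref{prop:resample}]
Let $y_1,y_2,\dots$ be independent with law $P$. Almost surely all $\ell_1(s;y_i)$ are finite, so $(s,\hat P_m)$ is a finite pair and $-B\le G(\hat P_m)\le F_1(\hat P_m)$. By Eq.~\eqref{eq:batch}, $G(\hat P_m)$ is integrable and the first claim holds.

\emph{Polynomial form.} For a nonempty finite index set $\Gamma$, let $U_\Gamma$ be the sum of $h(s;y_{i_1},\dots,y_{i_n})$ over all tuples with $\{i_1,\dots,i_n\}=\Gamma$. Then
\[
m^nG(\hat P_m)=\sum_{\emptyset\ne\Gamma\subseteq\{1,\dots,m\}}U_\Gamma .
\]
The law of $U_\Gamma$ depends only on $|\Gamma|$, so induction on $m$ shows that every $U_\Gamma$ is integrable. Put $a_j=\E U_{\{1,\dots,j\}}/j!$. Counting subsets by size gives
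\[
\bar G_m=p(1/m),\qquad p(z)=\sum_{j=1}^na_j\,z^{n-j}\prod_{i=0}^{j-1}(1-iz),\qquad p(0)=a_n=G(P).
\]
The values $p(1/m)$ and their limit $p(0)$ lie in $[-B,H-B]$, so $|p(1/m)-p(0)|\le H$ for all $m$. It remains to treat $m>100n^2\min(k,n)$.

\emph{The case $k\ge n$.} Lemma~\ref{lem:interp} with $\nu=n$ and $K=2n^3$ gives the bound $8n^3H/m$. The moment condition is not used.

\emph{The case $k<n$.} Let $m_0=\lceil2n^2/k\rceil$ and $z_0=1/m_0$, so that $2n\le m_0\le2.5\,n^2/k$. For $0\le z\le1/2$ we have $1+z\le e^{4z}(1-z)$, and $\sum_{i<n}4iz_0\le k$. The coefficients $p_l$ of $p$ therefore satisfy
\begin{align*}
\sum_l|p_l|z_0^l
&\le\sum_j|a_j|z_0^{n-j}\prod_{i<j}(1+iz_0)
\le e^k\sum_j|a_j|z_0^{n-j}\prod_{i<j}(1-iz_0)\\
&=e^km_0^{-n}\sum_{\emptyset\ne\Gamma\subseteq\{1,\dots,m_0\}}|\E U_\Gamma|
\le e^k\,\E\big[\E_{\hat P_{m_0}^n}|h|\big]\le Be^{2k}.
\end{align*}
Let $\tilde p$ consist of the terms of $p$ of degree at most $k$. Since $e^2<8$ and $B\le H$, for $m\ge8m_0$ we have
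\[
|p(1/m)-\tilde p(1/m)|\le(m_0/m)^{k+1}Be^{2k}\le Hm_0/m\le H/8 .
\]
Take $\nu=k$ and $K=20n^2k$. Then $K\ge2k^3$ and $K/k^2\ge8m_0$, so Lemma~\ref{lem:interp} applies to $\tilde p$ with $9H/8$ in place of $H$. For $m>100n^2k$ we conclude that
\[
|p(1/m)-p(0)|\le\frac{90n^2kH}{m}+\frac{m_0H}{m}\le\frac{100n^2kH}{m}.\qedhere
\]
\end{proof}

\section{Details of the Polynomial Constructions}
\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Put $N=\nu+1$ and $z=\sin^2\theta$ with $0\le\theta\le\pi/2$. One minus the normalized Fej\'er kernel has the three forms
\[
\phi(z)=1-\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2
=\frac2{N^2}\sum_{i,j=1}^N\sin^2\big((i-j)\theta\big)
=1-\frac{4^\nu}{N^2}\prod_{j=1}^\nu\Big(\sin^2\frac{j\pi}N-z\Big).
\]
The second follows from $(\sin N\theta/\sin\theta)^2=\sum_{i,j}\cos(2(i-j)\theta)$. For the third, multiply the identity $\sin N\theta/\sin\theta=2^\nu\prod_{j=1}^\nu\sin(j\pi/N+\theta)$ by the same identity at $-\theta$.

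We have $\sum_{i,j}(i-j)^2=N^2(N^2-1)/6$ and $|\sin j\theta|\le|j|\sin\theta$. Hence $\phi(z)\le(N^2-1)z/3\le\nu^2z$, and clearly $\phi\le1$. If $\nu\theta\le\pi/2$, then $|\sin j\theta|\ge\frac2\pi|j|\sin\theta$ for $|j|\le\nu$, so $\phi(z)\ge\frac4{3\pi^2}\nu^2z\ge\nu^2z/8$. Otherwise $\nu\ge2$ and $N\sin\theta\ge\nu\sin\frac{\pi}{2\nu}\ge\sqrt2$, so $\phi(z)\ge1/2$. Thus
\[
\tfrac18\min(1,\nu^2z)\le\phi(z)\le\min(1,\nu^2z).
\]

Set $\psi(u)=\phi(1-(1-u)^\tau)$. The stated bounds follow from
\[
\tfrac12\min(1,\tau u)\le\frac{\tau u}{1+\tau u}\le1-(1-u)^\tau\le\tau u .
\]
For the estimator, split the arguments $v_i$ into $\nu$ blocks of size $\tau$. Let $\hat z_j=1-\prod_{i\in\text{block }j}(1-v_i)$, and define
\[
\hat\psi=1-\frac{4^\nu}{N^2}\prod_{j=1}^\nu\Big(\sin^2\frac{j\pi}N-\hat z_j\Big).
\]
Independence gives $\E\hat\psi=\psi(u)$. Each factor lies in $[-1,1]$ and $N\ge2$, so $|\hat\psi|\le1+4^{\nu-1}\le2\cdot4^{\nu-1}$.
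\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unit}]
Let $b=\lceil120\ln n\rceil$. Since $\cL(n,1,\infty)\subseteq\cL(n,b,\infty)$, the lower bound follows from Theorem~\ref{thm:main}(a) and $F_{bn^3}\ge F_{n^3}-(2.2+\ln b)V$.

For the upper bound let $n'=\lfloor n/b^2\rfloor$. If $n'<2$, then $n$ is bounded by a universal constant, and DSM suffices by Lemma~\ref{lem:trunc}. Otherwise take the correction constructed for Theorem~\ref{thm:main}(b) with parameters $(n',b,\infty)$. Its gain satisfies $|G|\le bV$. Let $h_1,\dots,h_{b^2}$ be its values on disjoint blocks of $n'$ samples, and define
\[
h'=\sum_{\epsilon\in\{-1,1\}^{b^2}}(bV\bar\epsilon)_+\prod_{i=1}^{b^2}\frac{1+\epsilon_ih_i/(bV)}2\;-\;V ,
\]
where $\bar\epsilon$ is the average of the signs.

The gain of $h'$ is $G'=\E(bV\bar\epsilon)_+-V$, where the signs are now independent with mean $G/(bV)$. The variable $bV\bar\epsilon$ has mean $G$ and standard deviation at most $V$. Hence
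\[
G_+-V\le G'\le G_+\le F_1 .
\]
The new loss therefore lies in $\cL(n,1,\infty)$, and its floor is at most $F_{bn'^3}+46V$. Since $1\le n^3/(bn'^3)\le8b^5$, Lemma~\ref{lem:trunc} bounds this by $F_{n^3}+CV\ln\ln n$.
\end{proof}

\end{document}
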